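# Optimizing over Networks with Privacy at a Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-dependent privacy lets nearby users learn more about a private record than distant users can, even when the distant users collude. We ask whether network-wide optimization is possible under this requirement. A trusted platform holds private payoffs attached to the interactions of a public network, and sends each user one label. For every finite family of payoffs and every $\epsilon\in(0,1/2]$, we construct a mechanism that attains the approximation guarantee of the basic semidefinite relaxation, up to an arbitrarily small fixed loss per interaction. Each record is $\epsilon$-differentially private against every coalition farther than $O(\log^2(1/\epsilon))$ from it, and has a constant privacy level against closer coalitions. The radius does not depend on the size or the degrees of the network. A variant with approximate privacy runs in polynomial time. For signed Max-Cut the mechanism attains the Goemans–Williamson ratio $0.878$, whereas strong privacy alone or locality alone yields essentially $1/2$. For this problem, a radius of $\Omega(\log(1/\epsilon))$ is necessary. For linear equations, no radius independent of the network allows near-optimal solutions at a fixed privacy level.

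## I. Introduction

Many services on a network make a coordinated decision for all of its members. They assign channels to neighboring transmitters, time slots to colleagues, or teams to acquaintances. The decision depends on private information, such as which pairs of people wish to be kept apart. Each user sees only her own assignment, but users can pool their assignments and draw conclusions about people they have never met.

Differential privacy [2] protects against such inferences, at a high cost. Dharangutte et al. [3] show that an $\epsilon$-private algorithm for constraint satisfaction improves on the approximation ratio of a random assignment by only $O(\epsilon)$. Alternatively, each assignment can be computed from data within a fixed radius, so that distant users learn nothing. For cut problems on expanders, this too is hardly better than a random assignment.

Koufogiannis and Pappas [1] proposed a requirement that lies between these two. The privacy level depends on distance in the network, and a coalition is entitled only to the level of its closest member. They showed how to share one user's datum under this requirement, and left the estimation of global quantities for future work. We study global optimization under their requirement, with a trusted platform. Every response may now depend on everyone's data.

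Our main result is that a small amount of local trust recovers the guarantees of semidefinite programming. For every finite family of payoffs, the guarantee of the basic semidefinite relaxation can be attained, up to any fixed loss per interaction, with an arbitrarily strong privacy level $\epsilon_*$ beyond distance $O(\log^2(1/\epsilon_*))$ and a constant level within that distance. Stronger privacy enlarges the radius but does not weaken the approximation guarantee. For signed Max-Cut, we also prove that the radius must be at least logarithmic in $1/\epsilon_*$.

Several lines of work are related. Release of one statistic at several privacy levels is treated in [5], and private aggregation with network-dependent trust in [6], [7]. Joint differential privacy [8] trusts only the owner of a record. Its billboard technique [9] combines a private broadcast with each user's own data, and we use the same architecture with a neighborhood in place of a single user. Perfect privacy beyond a radius corresponds to the non-signaling model of distributed computing [10]. Constant-time algorithms for bounded-degree constraint satisfaction are governed by the *linear* relaxation [11], while local solutions of semidefinite programs have been studied on random graphs [12]. Noisy predictions of an optimal solution improve centralized algorithms [13], [14]. In streaming, predictions of bias $b$ allow the value of Max-Cut to be estimated within ratio $1/2+\Omega(b^2)$ [15]. Our local decoder also uses weak predictions, but its ratio does not deteriorate as they weaken. Wang and Yoshida [16] classify the Boolean problems that can be approximated with low sensitivity, and our result on linear equations is a privacy counterpart of their lower bound. The closest works are [1], whose privacy requirement we adopt, and [3], whose barrier we circumvent. There is no conflict with [3], where the whole assignment is published and the scopes of the constraints are also private.

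Section II formulates the problem. Section III states the main theorem and describes the mechanism. Section IV treats two examples and gives the lower bounds. All proofs are in the Appendix.

## II. Problem Formulation

We first describe the network and the privacy requirement, then two conventional schemes, and finally the design problem.

### A. System Model

The network is a public graph $G=(\mathcal V,\mathcal E)$ with a public list of $m$ *interactions*. An interaction $C$ is a tuple of at most $k$ distinct, pairwise adjacent users. The same tuple may occur several times, and every user belongs to at least one interaction.

Fix a label set $[q]$ and a finite family $\Gamma$ of payoff functions $[q]^j\to[0,1]$, with $j\le k$. Each interaction carries a private *record* $u_C\in\Gamma$ of matching arity. A trusted platform sees $u=(u_C)_C$ and securely sends a label $y_v\in[q]$ to each user $v$. The welfare and its optimum are

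$$W_u(y)=\sum_C u_C(y_C),\qquad \mathrm{opt}(u)=\max_y W_u(y).$$

Cuts, colorings, 2-SAT and all other constraint satisfaction problems over a finite language have this form.

### B. Differential Privacy

For a coalition $A\subseteq\mathcal V$, let $d(C,A)$ be the least graph distance between a member of $C$ and a member of $A$.

**Definition 1 (after [1]).** Let $\epsilon(\cdot)$ be a nonincreasing function with values in $[0,\infty]$. A mechanism is *$(\epsilon(\cdot),\delta)$-private* if

$$\mathbb P_u(y_A\in S)\le e^{\epsilon(d(C,A))}\,\mathbb P_{u'}(y_A\in S)+\delta$$

for every coalition $A$, every event $S$, and all $u,u'$ that differ only in the record of $C$. The value $\infty$ imposes no constraint. When $\delta=0$, we say *$\epsilon(\cdot)$-private*.

Since $\epsilon(d(C,A))=\max_{v\in A}\epsilon(d(C,v))$, this is the coalition rule of [1, Problem 2]. The unit of privacy is one record. Several records are covered by the usual group privacy bound.

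### C. Conventional Schemes

One scheme uses the same small privacy level at every distance. Consider a single interaction whose record asks for either equal or unequal labels. An $\epsilon_*$-private mechanism satisfies one of these two records with probability at most $e^{\epsilon_*}/(1+e^{\epsilon_*})=1/2+O(\epsilon_*)$.

A second scheme discards a small fraction of the interactions, splits the network into clusters of low diameter [17], and optimizes each cluster separately. Privacy between clusters is perfect. On bounded-degree expanders, however, the clusters need diameter of order $\log m$, and a record is exposed to a constant fraction of all users.

### D. Optimizing with Privacy at a Distance

Our benchmark is the basic semidefinite relaxation [18]. For a distribution $\nu$ on $[q]^C$, define a matrix indexed by $C\times[q]$:

$$Y(\nu)_{(v,a),(v',a')}=\mathbb P_\nu(y_v=a,\ y_{v'}=a').$$

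Let $\mathrm{sdp}(u)$ be the maximum of $\sum_C\mathbb E_{\nu_C}u_C$ over distributions $\nu_C$ and vectors $b_{v,a}$ such that, for each $C$, the Gram matrix of the vectors indexed by $C\times[q]$ equals $Y(\nu_C)$.

**Definition 2.** A pair $\alpha>0$, $\beta\ge0$ is *valid* for $\Gamma$ if $\mathrm{opt}(u)\ge\alpha\,\mathrm{sdp}(u)-\beta m$ for all networks and all records in $\Gamma$.

For $\beta=0$, the best $\alpha$ is the integrality ratio of the relaxation. Under the Unique Games Conjecture, this relaxation gives the best polynomial-time guarantees even without privacy [18].

**Problem 1.** Given a valid pair $(\alpha,\beta)$ and a level $\epsilon_*>0$, design a mechanism with the following properties.

- *Privacy:* $\epsilon(d)\le\epsilon_*$ beyond a radius that does not depend on the network.
- *Performance:* the expected welfare is close to $\alpha\,\mathrm{opt}(u)-\beta m$ or better, for every $u$.

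## III. Main Results

Subsection III-A states the solution of Problem 1, and Subsection III-B builds the mechanism from three components.

### A. A Mechanism for Every Network

**Theorem 3.** *Fix $\Gamma$, a valid pair $(\alpha,\beta)$ and $\eta\in(0,1)$. There are constants $c$ and $\epsilon_0\ge1$, depending only on these, such that the following holds for every network and every $\epsilon_*\in(0,1/2]$.*

*(a) There is a mechanism satisfying*

$$\mathbb E\,W_u(y)\ge\alpha\,\mathrm{opt}(u)-(\beta+\eta)m\qquad\text{for all }u,$$

*which is $\epsilon(\cdot)$-private for*

$$\epsilon(d)=\begin{cases}\epsilon_0,&d\le r,\\ \epsilon_*,&d>r,\end{cases}\qquad r=c\ln^2(1/\epsilon_*).$$

*(b) For every $\delta\in(0,1/2]$, the same welfare is attained by an $(\epsilon(\cdot),\delta)$-private mechanism with $r=c\ln^2\big(\ln(2/\delta)/\epsilon_*\big)$. It runs in polynomial time, given exact real arithmetic and Gaussian sampling.*

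The platform first draws a few very noisy *hints* about good solutions. The hints are $\epsilon_*$-private, so they could be published. Each label is then computed from the hints and from the records within distance $r$.

The decoding rests on a spectral observation. If a matrix supported on the network has many large eigenvalues, a local procedure can exploit them without help. If it has few, a polynomial filter onto their eigenvectors removes nearly all the noise from a hint and keeps its useful part. A similar distinction underlies the subexponential algorithms of Arora, Barak and Steurer [24]. Here both cases must be handled together, locally, and with bounds on the output that do not depend on the noise level.

### B. Algorithmic Implementation

Let $I=\mathcal V\times[q]$ and $n=|I|$. For $i=(v,a)$, let $\Delta_i$ be the number of interactions containing $v$. Put $D=\sum_i\Delta_i$, so that $n\le D\le kqm$. The distance between two indices is the distance between their users. For a symmetric matrix $X$ indexed by $I$, write

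$$X[C]=\big(X_{ij}/\sqrt{\Delta_i\Delta_j}\big)_{i,j\in C\times[q]}.$$

For a penalty $L>0$, define

$$\varphi_C(S)=\max_\nu\big\{\mathbb E_\nu u_C-L\|S-Y(\nu)\|_F\big\},\qquad \Phi_u(X)=\sum_C\varphi_C(X[C]).$$

By the minimax theorem,

$$\varphi_C(S)=\min_{\|\Lambda\|_F\le L}\big\{\langle\Lambda,S\rangle+h_C(\Lambda)\big\},\qquad h_C(\Lambda)=\max_{a\in[q]^C}\big\{u_C(a)-\langle\Lambda,Y(a)\rangle\big\}.\tag{1}$$

Here $\Lambda$ is symmetric and $Y(a)$ corresponds to the point mass at $a$. The function $\Phi_u$ is concave, and changing one record changes it by at most $1$.

A *$T$-hint* is a random vector $w=g+\xi\in\mathbb R^I$ with

$$\mathbb Eg_i^2\le\Delta_i,\qquad \mathbb Eg_i^4\le3\Delta_i^2,\qquad \mathbb E\,\xi\xi^\top\preceq T\cdot\mathrm{Id}.$$

Its *target* is $X^*=\mathbb E\,gg^\top$. Only $w$ is observed. We allow $g$ and $\xi$ to be dependent, and our construction with pure privacy uses this freedom.

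**Proposition 4 (Private hints).** *Fix $L>0$, an integer $K\ge1$, and $\eta\in(0,1)$. For $\epsilon_*\in(0,1/2]$, there is an $\epsilon_*$-differentially private mechanism that outputs $K$ independent $T$-hints with $T=O(\epsilon_*^{-2})$ and a common target satisfying*

$$\Phi_u(X^*)\ge\mathrm{opt}(u)-2\eta m.$$

*For $\delta\in(0,1/2]$, the same holds in polynomial time with $(\epsilon_*,\delta)$-differential privacy and $T=O(\epsilon_*^{-2}\ln^2(2/\delta))$. The implied constants depend only on $K,\eta,k,q$.*

Call a symmetric matrix $H$ *admissible* if $H_{ij}=0$ for indices at distance more than one, and

$$\sum_j|H_{ij}|\sqrt{\Delta_j}\le\sqrt{\Delta_i}\qquad\text{for all }i.\tag{2}$$

The Schur test then gives $\|H\|\le1$. A procedure that takes $H$ and returns a matrix has *radius $\ell$* if row $i$ of the output is determined by the rows of $H$ within distance $\ell$ of $i$, together with the public network, the hints and shared coins.

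**Proposition 5 (Local response).** *For $\eta\in(0,1/4]$ there is $B=B(\eta)$ with the following property. Given an admissible $H$ and a $T$-hint with target $X^*$ and $T\ge1$, a procedure of radius $O_\eta(\ln^2(2T))$ returns a matrix $P$ such that $X=PP^\top$ satisfies*

$$X_{ii}\le B\Delta_i\quad\text{for all }i,\qquad \mathbb E\langle H,X\rangle\ge\langle H,X^*\rangle-34\eta D.$$

Because $B$ does not depend on $T$, neither does the number of hints that we need. The noise can therefore be chosen last.

**Proposition 6 (Rounding).** *For every valid $(\alpha,\beta)$ and $\eta>0$, there are a penalty $L$ and a randomized rule with the following property. Given vectors $b_{v,a}$, the rule computes $y_v$ from $(b_{v,a})_{a\in[q]}$ and data-independent coins. For every interaction $C$, with Gram matrix $S_C$,*

$$\mathbb E\,u_C(y_C)\ge\alpha\varphi_C(S_C)-\beta-\eta.$$

Proposition 6 is an instance-independent form of the rounding scheme of Raghavendra and Steurer [19]. Algorithm 1 combines the three components. Its parameters are fixed in Appendix D.

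**Algorithm 1.**

1. Independently, with probability $\eta_0$, replace each record by a uniformly random element of $\Gamma$ of the same arity. Use only the resulting records below.
2. Draw hints $w_1,\dots,w_K$ by Proposition 4. Set $\Lambda_{C,1}=0$ for all $C$.
3. For $t=1,\dots,K$:
   - Define the symmetric matrix $H_t$ by $L\sqrt{kq}\,\langle H_t,X\rangle=\sum_C\langle\Lambda_{C,t},X[C]\rangle$ for all symmetric $X$.
   - Apply Proposition 5 to $H_t$ and $w_t$, obtaining $X_t=P_tP_t^\top$.
   - For each $C$, obtain $\Lambda_{C,t+1}$ by a projected subgradient step on $\Lambda\mapsto\langle\Lambda,X_t[C]\rangle+h_C(\Lambda)$ over the ball $\|\Lambda\|_F\le L$.
4. Let $b_i$ be row $i$ of $[P_1\cdots P_K]$, divided by $\sqrt{K\Delta_i}$. Round these vectors by Proposition 6, and send $y_v$ to user $v$.

## IV. Illustrative Examples

The first example shows how much a short radius can achieve. The second shows that the optimum itself is out of reach in general.

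### A. Signed Cuts

Let $q=2$, and let each record ask for its two users to receive either equal or unequal labels, with payoff $1$ if they do. This is signed Max-Cut, also called Max-2XOR.

**Corollary 7.** *For signed Max-Cut, there is a mechanism with the privacy guarantee of Theorem 3(a) and $\mathbb EW_u(y)\ge0.878\,\mathrm{opt}(u)$. For each fixed $\kappa\in(0,1)$, there is also one with $\mathbb EW_u(y)\ge(1-2\sqrt\kappa)m$ whenever $\mathrm{opt}(u)\ge(1-\kappa)m$.*

*Proof.* Apply hyperplane rounding [4] to the unit vectors $b_{v,1}-b_{v,2}$. An interaction of relaxed value $s$ is satisfied with probability $1-\frac2\pi\arcsin\sqrt{1-s}$. This is at least $0.8785s$, so $(0.8785,0)$ is valid. The first claim follows by taking $\eta$ small, since $\mathrm{opt}(u)\ge m/2$.

The same probability is at least $1-\sqrt{1-s}\ge1-\frac{1-s}{2\sqrt\kappa}-\frac{\sqrt\kappa}2$. Hence $\alpha=1/(2\sqrt\kappa)$ and $\beta=\alpha+\sqrt\kappa/2-1$ form a valid pair. Take $\eta=\sqrt\kappa$. ∎

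The radius cannot be less than logarithmic, even if nearby users are trusted completely.

**Theorem 8.** *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for every integer $r\ge0$. There is a network, with degrees bounded in terms of $\eta$, on which every $\epsilon(\cdot)$-private mechanism for signed Max-Cut with $\epsilon(r+1)\le e^{-c_\eta(r+1)}$ has an input satisfying*

$$\mathrm{opt}(u)=m,\qquad \mathbb EW_u(y)\le(1/2+\eta)m.$$

This covers all algorithms of radius $r$, since they have $\epsilon(r+1)=0$. Together, the two results place the radius needed for any fixed ratio in $(1/2,\,0.878]$ between $\Omega(\log(1/\epsilon_*))$ and $O(\log^2(1/\epsilon_*))$.

### B. Linear Equations

Let $\Gamma$ consist of the linear equations over $\mathbb F_2$ in at most $63$ variables, with arbitrary coefficients and right-hand sides. The payoff is $1$ when the equation holds.

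**Theorem 9.** *There is an absolute constant $c>0$ such that the following holds for every integer $r\ge0$. There is a network, with degrees bounded by an absolute constant, on which every $\epsilon(\cdot)$-private mechanism has an input satisfying*

$$\mathrm{opt}(u)=m,\qquad \mathbb EW_u(y)\le\big(1-ce^{-\epsilon(r+1)}\big)m.$$

Randomized response followed by exact optimization is $\epsilon$-private at all distances and loses only $O(e^{-\epsilon})m$. For this family, therefore, trusting any fixed radius improves the worst-case loss by at most a constant factor. The obstruction is related to the sensitivity lower bound of [16].

## V. Conclusions

We showed that the distance-dependent privacy of [1] is compatible with the guarantees of the basic semidefinite relaxation on every public network, given a trusted platform. The trusted radius depends polylogarithmically on the privacy level and not at all on the network.

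The result is asymptotic, and our constants are too large for practical use. Our privacy function takes two values, so we have not shown that a single mechanism can have $\epsilon(d)\to0$ as $d\to\infty$ uniformly over networks. It also remains open to close the gap between the logarithmic and squared-logarithmic radii, and to make the mechanism with pure privacy efficient.

## Appendix

### A. Proof of Proposition 4

*Proof for pure privacy.* For $y\in[q]^{\mathcal V}$ and $i=(v,a)$, put $z(y)_i=\sqrt{\Delta_i}\,\mathbf 1\{y_v=a\}$. Let $\lambda=\epsilon_*/(2K)$ and $T=(kq/(\lambda\eta))^2$. Draw each hint independently from the density

$$p_u(w)=\frac1{N_u}\max_y\exp\Big(\lambda W_u(y)-\frac{\|w-z(y)\|^2}{2T}\Big),$$

where $N_u$ is the normalizing constant. This is an exponential mechanism [20], and envelopes of densities also appear in [21]. Changing a record changes the maximum, and hence $N_u$, by a factor of at most $e^\lambda$. The $K$ hints are therefore $\epsilon_*$-private.

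Let $y(w)$ be the maximizer, which is unique outside finitely many hyperplanes. Put $g=z(y(w))$ and $\xi=w-g$. The moment bounds on $g$ are immediate.

To bound $\xi$, fix a unit vector $e$ and a line $w=w_0+te$ that lies in none of these hyperplanes. Let $U(t)=-\ln p_u(w_0+te)$. This function is a minimum of finitely many quadratics with second derivative $1/T$. Its derivative $U'(t)=\langle e,\xi\rangle/T$ thus has slope $1/T$ and finitely many jumps, all downward. Integration by parts gives

$$\int (U')^2e^{-U}dt=\int e^{-U}\,dU'\le\frac1T\int e^{-U}dt.$$

Integrating over the lines parallel to $e$ yields $\mathbb E\langle e,\xi\rangle^2\le T$. So $w$ is a $T$-hint.

An optimal labeling shows that $N_u\ge e^{\lambda\,\mathrm{opt}(u)}(2\pi T)^{n/2}$. All vectors $z(y)$ lie in the box $\mathcal B=\prod_i[0,\sqrt{\Delta_i}]$, so

$$\mathbb E\,e^{\lambda(\mathrm{opt}(u)-W_u(y(w)))}\le\frac{\int e^{-\mathrm{dist}(w,\mathcal B)^2/2T}dw}{(2\pi T)^{n/2}}=\prod_i\Big(1+\sqrt{\frac{\Delta_i}{2\pi T}}\Big)\le e^{D/\sqrt T}.$$

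Jensen's inequality gives $\mathbb EW_u(y(w))\ge\mathrm{opt}(u)-\eta m$. Finally, $X^*[C]=Y(\nu_C)$, where $\nu_C$ is the law of $y(w)_C$. Hence $\Phi_u(X^*)\ge\mathbb EW_u(y(w))$. ∎

*Proof for approximate privacy.* We stabilize a convex relaxation, as in [22], and release Gaussian samples, as in [23]. Set

$$\sigma=\frac{\epsilon_*}{2\ln(2/\delta)},\qquad \tau=\frac{48K}{\sigma^2},\qquad T=\frac{kq\tau}{\eta}.$$

Over the set $\{X\succeq0,\ X_{ii}\le\Delta_i\}$, compute in deterministic polynomial time a matrix $X_u$ that maximizes the concave function

$$\Omega_u(X)=\Phi_u(X)+\tau\ln\det(\mathrm{Id}+X/T)$$

to within $\eta$. The second term lies between $0$ and $\tau D/T\le\eta m$. Therefore $\Phi_u(X_u)\ge\mathrm{opt}(u)-2\eta m$. Each hint is the sum of independent vectors $g\sim\mathcal N(0,X_u)$ and $\xi\sim\mathcal N(0,T\cdot\mathrm{Id})$.

Let $u,u'$ differ in one record, and let $\lambda_i$ be the eigenvalues of $(X_{u'}+T\cdot\mathrm{Id})^{-1}(X_u+T\cdot\mathrm{Id})$. Compare $X_u$ and $X_{u'}$ with their midpoint, under $\Omega_u$ and $\Omega_{u'}$ respectively, and add the two inequalities. Since $\Phi_u,\Phi_{u'}$ are concave and differ by at most $1$, we obtain

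$$2\tau\sum_i\ln\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\le3,\qquad\text{that is,}\qquad\sum_i\ln\Big(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big)\le\frac3\tau.$$

As $\tau\ge30$, every $\lambda_i$ lies in $[1/2,2]$. Each summand on the right is then at least $(\lambda_i-1)^2/16$, so $K\sum_i(\lambda_i-1)^2\le\sigma^2$.

Under $u$, the log-likelihood ratio of the $K$ hints has the law of

$$\mathcal L=\tfrac12\sum_{t\le K}\sum_i\big((\lambda_i-1)\gamma_{ti}^2-\ln\lambda_i\big),$$

with independent standard Gaussians $\gamma_{ti}$. Put $s=1/(2\sigma)$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\ln\mathbb Ee^{s\mathcal L}=-\frac K2\sum_i\big[\ln(1-s(\lambda_i-1))+s\ln\lambda_i\big]\le\tfrac12(s^2+s)\sigma^2\le\ln2.$$

Markov's inequality gives $\mathbb P(\mathcal L>\epsilon_*)\le2e^{-s\epsilon_*}=\delta$, which implies $(\epsilon_*,\delta)$-privacy. ∎

### B. Proof of Proposition 5

We first lower the diagonal of $H$ until few nonnegative eigenvalues remain. A locally computed positive semidefinite matrix pays for this change. The potential function is of the kind used in matrix multiplicative weights [25].

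**Lemma 10.** *Let $H$ be admissible and $0<\rho\le\eta\le1/4$. A randomized procedure of radius $O_\eta(\ln^2(1/\rho))$, which uses no hint, returns $\mu\in[0,2]^I$ and a matrix $F$ such that, with $Z=FF^\top$:*

1. *$Z_{ii}\le\Delta_i$ for all $i$;*
2. *$H-\operatorname{diag}\mu$ has at most $\rho D$ nonnegative eigenvalues;*
3. *$\mathbb E\langle H,Z\rangle\ge\mathbb E\langle\Delta,\mu\rangle-11\eta D$.*

*Proof.* Set

$$R=\rho^{-6},\qquad\theta=\frac{\eta}{\ln(3R/\eta)},\qquad\gamma=\frac{\eta\theta}4,\qquad J=\Big\lceil\frac1{\eta\gamma}\Big\rceil.$$

For $\mu\in[0,2]^I$, the matrix $M=H-\operatorname{diag}\mu$ has spectrum in $[-3,1]$. Define

$$Q=Re^{M/\theta},\qquad\Psi(\mu)=\langle\Delta,\mu\rangle+\theta\operatorname{tr}Q.$$

Splitting the spectrum at $-\eta$ and using $3Re^{-\eta/\theta}=\eta$, we get

$$-\langle M,Q\rangle\le\eta(\operatorname{tr}Q+D).\tag{3}$$

Let $p(s)$ be $\sqrt R$ times the Taylor polynomial of $e^{s/2\theta}$ of degree $\lceil12/\theta\rceil$. On $[-3,1]$ the Taylor remainder is at most $e^{-10/\theta}$. Hence $\tilde Q=p(M)^2$ satisfies $\|\tilde Q-Q\|\le\eta$.

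Put $a_i=\max\{1,(\tilde Q_{ii}/\Delta_i)^{1/2}\}$, and obtain $F$ by dividing row $i$ of $p(M)$ by $a_i$. Then $Z=FF^\top$ has property 1. Let

$$\chi=\sum_i(\tilde Q_{ii}-\Delta_i)_+=\sum_i\Delta_i(a_i^2-1).$$

We have

$$|\tilde Q_{ij}-Z_{ij}|=|Z_{ij}|(a_ia_j-1)\le\tfrac12\sqrt{\Delta_i\Delta_j}\,(a_i^2+a_j^2-2).$$

Together with (2) and $\|\tilde Q-Q\|\le\eta$, this gives

$$\langle H,Q\rangle\le\langle H,Z\rangle+\chi+\eta D,\qquad\operatorname{tr}Q\le2D+\chi.\tag{4}$$

Start from $\mu^{(0)}=(2,\dots,2)$ and iterate

$$\mu^+=\mu+\gamma(\omega-\mu),\qquad\omega_i=2\cdot\mathbf 1\{\tilde Q_{ii}>\Delta_i\}.$$

The iterates stay in $[0,2]^I$, and each coordinate moves by at most $2\gamma$ per step. Apply the Golden–Thompson inequality, $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$, and then $e^{-x}\le1-x+x^2$ for $|x|\le1$. The result is

$$\frac{\Psi(\mu^+)-\Psi(\mu)}\gamma\le\langle\omega-\mu,\ \Delta-\operatorname{diag}Q\rangle+\eta\operatorname{tr}Q.$$

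By the definition of $\omega$, we have $\langle\omega,\Delta-\operatorname{diag}Q\rangle\le-2\chi+2\eta D$. By (3) and (4),

$$\langle\mu,\operatorname{diag}Q\rangle=\langle H,Q\rangle-\langle M,Q\rangle\le\langle H,Z\rangle+\chi+2\eta D+\eta\operatorname{tr}Q.$$

After substituting $\operatorname{tr}Q\le2D+\chi$, the total coefficient of $\chi$ is $-1+2\eta<0$. Therefore

$$\frac{\Psi(\mu^+)-\Psi(\mu)}\gamma\le\langle H,Z\rangle-\langle\Delta,\mu\rangle+8\eta D.\tag{5}$$

The procedure returns $\mu^{(j)}$ and its matrix $F$, for a shared uniformly random $j\in\{0,\dots,J-1\}$. Initially $M\preceq-\mathrm{Id}$, so $\Psi(\mu^{(0)})\le3D$. Summing (5) and using $\Psi\ge0$ gives property 3.

The right side of (5) is at most $3D$. Hence $\Psi(\mu^{(j)})\le3D+3D/\eta\le4D/\eta$ for every $j<J$. Each nonnegative eigenvalue of $M$ contributes at least $\theta R$ to $\Psi$. Their number is thus at most

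$$\frac{4D}{\eta\theta R}\le4\rho^4\ln(3\rho^{-7})\,D\le\rho D,$$

which is property 2.

Finally, row $i$ of $p(M)$ depends only on the rows of $M$ within distance $\deg p$ of $i$. The total radius is $O(J\deg p)=O(\eta^{-2}\theta^{-2})$. ∎

*Proof of Proposition 5.* Apply Lemma 10 with $\rho=\eta^2/T$, and let $M=H-\operatorname{diag}\mu$. This matrix is independent of $(g,\xi)$. We condition on it until the last step.

Let $\psi(s)$ equal $0$ for $s\le\eta$, equal $1$ for $s\ge2\eta$, and be linear in between. Its Bernstein polynomial of degree $\ell$ on $[-3,1]$ is $f_\ell(s)=\mathbb E\psi(\bar S)$, where $\bar S$ is the average of $\ell$ independent $\{-3,1\}$-valued variables of mean $s$. On this interval,

$$0\le f_\ell\le1,\qquad|f_\ell-\psi|\le\frac2{\eta\sqrt\ell},\qquad f_\ell(s)\le e^{-\ell\eta^2/8}\ \text{ for }s\le0.$$

The second bound uses the variance of $\bar S$, and the third is Hoeffding's inequality. Let $f^\circ$ be the polynomial of degree $\lceil4\eta^{-4}\rceil$, and let $f$ be the one of degree $\lceil4\eta^{-4}+4\eta^{-2}\ln(1/\rho)\rceil$. Both are within $\eta$ of $\psi$, and $f^2\le\rho$ on $[-3,0]$. Property 2 of Lemma 10 gives

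$$\mathbb E\|f(M)\xi\|^2\le T\operatorname{tr}f(M)^2\le2T\rho D=2\eta^2D.\tag{6}$$

The polynomial $f^\circ$ depends only on $\eta$, and $\sum_j|M_{ij}|\sqrt{\Delta_j}\le3\sqrt{\Delta_i}$. By Minkowski's inequality there is therefore $B_0=B_0(\eta)$ with

$$\mathbb E\,(f^\circ(M)g)_i^4\le B_0^2\Delta_i^2.$$

Set $B_1=B_0/\eta$, and let $\Pi$ clip coordinate $i$ to the interval $[-B_1\sqrt{\Delta_i},B_1\sqrt{\Delta_i}]$. Since $(|t|-b)_+\le t^2/b$ for $b>0$,

$$\mathbb E\|\Pi f^\circ(M)g-f^\circ(M)g\|^2\le\eta^2D.\tag{7}$$

The procedure returns $P=[F\ \ x]$, where $x=\Pi f(M)w$. It has the stated radius, and $X=Z+xx^\top$ satisfies $X_{ii}\le B\Delta_i$ with $B=1+B_1^2$.

To estimate its value, put $\bar g=\psi(M)g$ and write

$$x-\bar g=\big(\Pi f(M)w-\Pi f^\circ(M)g\big)+\big(\Pi f^\circ(M)g-f^\circ(M)g\big)+\big(f^\circ(M)g-\bar g\big).$$

The map $\Pi$ is nonexpansive and $\mathbb E\|g\|^2\le D$. By (6) and (7), the three terms have root mean square at most $(2+\sqrt2)\eta\sqrt D$, $\eta\sqrt D$ and $\eta\sqrt D$. Hence $\mathbb E\|x-\bar g\|^2\le36\eta^2D$. Since $\|H\|\le1$ and $\mathbb E\|\bar g\|^2\le D$, the Cauchy–Schwarz inequality gives

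$$\mathbb E\,x^\top Hx\ge\mathbb E\,\bar g^\top H\bar g-6\eta(2+6\eta)D\ge\mathbb E\,\bar g^\top H\bar g-21\eta D.$$

Next, $H\succeq M$, and $s\psi(s)^2\ge s-2\eta$ for all $s$. Thus

$$\mathbb E\,\bar g^\top H\bar g\ge\mathbb E\,g^\top Mg-2\eta D\ge\langle H,X^*\rangle-\langle\Delta,\mu\rangle-2\eta D.$$

Average over the coins of Lemma 10 and add its property 3. The terms $\mathbb E\langle\Delta,\mu\rangle$ cancel, leaving a total loss of $34\eta D$. ∎

### C. Proof of Proposition 6

We follow the ideas of [19], and first show that nearly feasible solutions can be repaired.

**Lemma 11.** *For $\kappa\in(0,1)$ there is $\zeta=\zeta(\kappa,k,q)\in(0,1)$ with the following property. If vectors $b_{v,a}$ and distributions $\nu_C$ satisfy $\|S_C-Y(\nu_C)\|_F\le\zeta$ for all $C$, then $\mathrm{sdp}(u)\ge\sum_C\mathbb E_{\nu_C}u_C-2\kappa m$.*

*Proof.* Mix the Gram matrix and the distributions, with weight $\kappa$, with the exact solution given by independent uniform labels. This loses at most $\kappa m$, preserves the hypothesis, and makes every probability at least $\kappa q^{-k}$. Constants below depend on $\kappa,k,q$.

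For each $v$, let $p_v$ be the marginal at $v$ of one distribution $\nu_C$ with $v\in C$. The Gram matrix $S_v$ of the vectors of $v$ is within $\zeta$ of $\operatorname{diag}p_v$. Multiply the matrix having these vectors as columns on the right by $S_v^{-1/2}(\operatorname{diag}p_v)^{1/2}$. The vectors move by $O(\zeta)$, and their Gram matrix becomes exactly $\operatorname{diag}p_v$.

Let $s_v=\sum_ab_{v,a}$, and let $e_0$ be a new unit vector orthogonal to all the others. Replace $b_{v,a}$ by $b_{v,a}+p_v(a)(e_0-s_v)$. Expanding inner products shows that the Gram matrix at $v$ is unchanged, that $\sum_ab_{v,a}=e_0$, and that still $S_C=Y(\nu_C)+O(\zeta)$.

Each off-diagonal block $S_{vv'}$ of $S_C$ now has row and column sums exactly $p_v$ and $p_{v'}$. Hence $S_C$ is the image, under the linear map $Y$, of the signed measure

$$\prod_{v\in C}p_v+\sum_{\{v,v'\}\subseteq C}(S_{vv'}-p_vp_{v'})\prod_{v''\in C\setminus\{v,v'\}}p_{v''}.$$

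The map $Y$ has a bounded right inverse on its range. So $S_C=Y(\nu'_C)$ for a signed measure with $\|\nu'_C-\nu_C\|_1=O(\zeta)$, and its total mass is $\operatorname{tr}S_v=1$. For small $\zeta$, the measure $\nu'_C$ is nonnegative and within $\kappa$ of $\nu_C$. We have obtained a feasible solution of the required value. ∎

*Proof of Proposition 6.* We may assume $\eta<1$. Put $\kappa=\eta/(2\alpha+1)$, take $\zeta$ from Lemma 11, and set $L=2/\zeta$.

Each user applies a shared Gaussian projection to her $q$ vectors, rounds the images to a fixed finite net, and appends an independent uniform tag from a finite set. Call the result her *signature*. Choose the dimension, the net and the number of tags, depending only on $\kappa,\zeta,k,q$, so that the following holds for any set of at most $k$ users whose vectors have norm at most $2$. With probability at least $1-\kappa$, their tags are distinct and their Gram matrix changes by at most $\zeta/2$ in Frobenius norm. Chebyshev's inequality shows that such a choice exists.

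A *configuration* is a payoff in $\Gamma$ together with a tuple of distinct signatures whose Gram matrix is within $\zeta$ of some $Y(\nu)$. Its *value* is the largest expected payoff under such a $\nu$. There are finitely many configurations.

Every rational distribution on configurations defines an instance whose users are signatures. By Lemma 11 and the validity of $(\alpha,\beta)$, some labeling of the signatures has average payoff at least $\alpha(\text{average value}-2\kappa)-\beta$. By continuity and the minimax theorem, there is a single distribution over labelings that gives *every* configuration expected payoff at least $\alpha(\text{value}-2\kappa)-\beta$. Draw a shared labeling from this distribution, and give each user the label of her signature.

If $\varphi_C(S_C)\le0$, the claimed inequality is trivial. Otherwise, the maximizing $\nu$ satisfies $\|S_C-Y(\nu)\|_F\le1/L=\zeta/2$ and $\mathbb E_\nu u_C\ge\varphi_C(S_C)$. With probability at least $1-\kappa$, the record and the signatures then form a configuration of value at least $\varphi_C(S_C)$. Since payoffs lie in $[0,1]$,

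$$\mathbb E\,u_C(y_C)\ge\alpha(\varphi_C(S_C)-2\kappa)-\beta-\kappa=\alpha\varphi_C(S_C)-\beta-\eta.\qquad∎$$

### D. Proof of Theorem 3

Choose the parameters in the following order.

1. Put $\eta_0=\eta/(4\alpha+2)$. Take $L$ from Proposition 6 with accuracy $\eta_0$, and put $L'=L\sqrt{kq}$.
2. Put $\eta_1=\min\{1/4,\ \eta_0/(68kqL')\}$. Take $B=B(\eta_1)$ from Proposition 5.
3. Put $G_0=kqB+k$ and $K=\lceil(2LG_0/\eta_0)^2\rceil$. The subgradient step size is $L/(G_0\sqrt K)$.
4. Take $T$ from Proposition 4, with $K$ hints and accuracy $\eta_0$.

Only $T$ depends on $\epsilon_*$ or $\delta$.

*Proof of performance.* Condition on the records $\tilde u$ produced in Step 1 of Algorithm 1. Each row of $\Lambda_{C,t}$ has $\ell_1$-norm at most $L'$, and index $i$ occurs in $\Delta_i$ interactions. Hence $H_t$ is admissible. It is also independent of the $t$-th hint, so Proposition 5 applies conditionally on the earlier rounds.

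The convex function $\Lambda\mapsto\langle\Lambda,X_t[C]\rangle+h_C(\Lambda)$ has subgradients of norm at most $G_0$. For such functions on a ball of radius $L$, projected subgradient descent started at the center, with our step size, has regret at most $LG_0\sqrt K$ over $K$ rounds [26]. Let $\bar X=K^{-1}\sum_tX_t$. By (1),

$$\Phi_{\tilde u}(\bar X)\ge\frac1K\sum_t\Big[L'\langle H_t,X_t\rangle+\sum_Ch_C(\Lambda_{C,t})\Big]-\frac{\eta_0m}2.$$

In expectation, replacing $X_t$ by $X^*$ in the bracket costs at most $34\eta_1L'D\le\eta_0m/2$. After this replacement the bracket is at least $\Phi_{\tilde u}(X^*)$, again by (1). Proposition 4 therefore gives

$$\mathbb E\,\Phi_{\tilde u}(\bar X)\ge\mathrm{opt}(\tilde u)-3\eta_0m.$$

The vectors of Step 4 have Gram matrix $\bar X[C]$ on each interaction. By Proposition 6,

$$\mathbb E\,W_{\tilde u}(y)\ge\alpha\,\mathrm{opt}(\tilde u)-\beta m-(3\alpha+1)\eta_0m.$$

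For every labeling, $W_u$ and $W_{\tilde u}$ differ by at most the number of replaced records, whose mean is $\eta_0m$. Removing the conditioning thus costs a further $(\alpha+1)\eta_0m$. The total loss is $(4\alpha+2)\eta_0m=\eta m$. ∎

*Proof of privacy.* Step 1 is $\ln(|\Gamma|/\eta_0)$-private, and the rest of the algorithm is post-processing. So every coalition is subject to the level $\epsilon_0=\max\{1,\ln(|\Gamma|/\eta_0)\}$.

Let $\ell=O_{\eta_1}(\ln^2(2T))$ be the radius in Proposition 5. A row of $H_t$ at user $v$ depends only on the matrices $\Lambda_{C,t}$ with $v\in C$. The update of $\Lambda_{C,t}$ uses only $\tilde u_C$ and the rows of $P_t$ at users of $C$. By induction, $y_v$ is a function of the hints, the data-independent coins, and the records $\tilde u_C$ with $d(C,v)\le K(\ell+2)$. For a suitable constant $c$, this distance is at most $r$.

Now suppose that $u,u'$ differ only at $C$ and that $d(C,A)>r$. Couple Step 1 so that $\tilde u$ and $\tilde u'$ agree outside $C$, and condition on both. In the two runs, $y_A$ is the same function of the hints and the coins. It therefore inherits the guarantee of Proposition 4, namely $\epsilon_*$-privacy in part (a) and $(\epsilon_*,\delta)$-privacy in part (b). Averaging over the coupling preserves these inequalities.

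In part (b), the hints take polynomial time. The remaining steps evaluate matrix polynomials and sample from a fixed finite distribution, so they take polynomial time as well. ∎

### E. Proof of Theorem 8

Let $\Delta=\lceil4/\eta^2\rceil$. By the Erdős–Sachs theorem [27], there is a $\Delta$-regular graph of girth greater than $2r+3$ on $N\le\Delta^{O(r+1)}$ vertices. Place one interaction on each edge. Choose $c_\eta$ so that $m\,\epsilon(r+1)\le\eta/4$.

Consider two distributions on inputs. For the *planted* input $u$, draw uniform labels and choose the records that they satisfy, so that $\mathrm{opt}(u)=m$. For the *uniform* input $u'$, draw all records independently and uniformly. The sub-Gaussian maximal inequality over the $2^N$ labelings gives

$$\mathbb E\,\mathrm{opt}(u')\le m/2+\sqrt{mN\ln2/2}\le(1+\eta)m/2.$$

Fix an edge $e$. By the girth condition, the edges within distance $r$ of its endpoints form a forest. On a forest the planted records are independent and uniform, so we can couple $u$ and $u'$ to agree on these edges. Change the other records one at a time, and apply Definition 1 to the coalition formed by the endpoints of $e$. This gives

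$$\mathbb P_{\rm planted}(e\text{ is satisfied})\le\exp(\eta/4)\,\mathbb P_{\rm uniform}(e\text{ is satisfied}).$$

Summing over the edges, the expected welfare on planted inputs is at most $\exp(\eta/4)(1+\eta)m/2\le(1/2+\eta)m$. Some planted input therefore satisfies the stated bound. ∎

### F. Proof of Theorem 9

The proof uses unique-neighbor arguments of the kind developed for expander codes [28].

*Construction.* Let $\mathsf A=[\mathsf A_1\,|\,\mathsf A_2\,|\,\mathsf A_3]$, where each block is a sum of $21$ independent uniformly random $m\times m$ permutation matrices. This defines a bipartite multigraph between $3m$ users of degree $21$ and $m$ equations of degree $63$. The interaction of an equation consists of its distinct neighbors, and two users are adjacent when they share an equation. For large $m$, the following two properties hold with probability tending to one.

First, $\mathsf A$ has full row rank over $\mathbb F_2$. A row vector of weight $0<j<m$ annihilates a block with probability at most $\binom mj^{-1}$, as we see by conditioning on all but one permutation. The all-ones vector annihilates no block, since $21$ is odd. The failure probability is at most $\sum_{0<j<m}\binom mj^{-2}\le1/m$.

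Second, for a small absolute constant $a>0$, every set of $s\le am$ users has at least $18s$ neighboring equations. Expose its $21s$ edges in turn. Each reaches an equation already seen with conditional probability at most $42s/m$. The failure probability is at most

$$\sum_{1\le s\le am}\binom{3m}{s}2^{21s}(42s/m)^{3s}=o(1).$$

In particular, at least $15s$ equations are joined to such a set by exactly one edge.

Fix a matrix with both properties, with $m$ so large that at most $am$ users lie within distance $r$ of any interaction. We use the inputs $\mathsf Ay=b$ for $b\in\mathbb F_2^m$. All of them are satisfiable.

*Closure of the violated equations.* For a pair $(b,y)$, let $U$ be the set of violated equations. Start with $S=\emptyset$, and repeatedly add to $S$ a user with at least $7$ edges into $U\cup N(S)$, where $N(S)$ is the set of equations adjacent to $S$. When no user can be added, put $\bar U=U\cup N(S)$.

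Each added user contributes at most $14$ new equations. As long as $|S|\le am$, expansion gives $18|S|\le|U|+14|S|$. So if $|U|\le am$, the process stops with $|S|\le|U|/4$ and $|\bar U|\le5|U|$. In all cases,

$$|\bar U|\le c_1|U|,\qquad c_1=\max\{5,1/a\}.\tag{8}$$

*Small changes meet a closure.* Suppose that $b,b'$ differ exactly at equation $C$, and that $y,y'$ differ on a set $R$ of at most $am$ users. Define $U',S',\bar U'$ from $(b',y')$. We claim that $C\in\bar U\cup\bar U'$.

Suppose first that $R_0=R\setminus(S\cup S')$ is nonempty. Some $v\in R_0$ then has $15$ neighboring equations that are joined to $R_0$ by exactly one edge. At least $14$ of them differ from $C$. If such an equation contains another member of $R$, that member lies in $S\cup S'$, so the equation lies in $\bar U\cup\bar U'$. Otherwise its left side changes while its right side does not, so it lies in $U\cup U'$. Thus $7$ of these equations lie in the same closure, and $v$ would have been added to $S$ or $S'$. This contradiction shows that $R\subseteq S\cup S'$.

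If $C$ contains a member of $R$, the claim now follows. If it does not, the left side of $C$ is unchanged while its right side changes, so $C\in U\cup U'$. The claim is proved.

*Conclusion.* Draw $b$ and $C$ independently and uniformly, and obtain $b'$ by flipping coordinate $C$. Let $A$ be the set of users farther than $r$ from $C$. By privacy, the two outputs can be coupled so that $y_A=y'_A$ with probability at least $e^{-\epsilon(r+1)}$. On this event the claim applies.

Each of the pairs $(b,y)$ and $(b',y')$ is independent of $C$, and the two pairs have the same law. By (8),

$$e^{-\epsilon(r+1)}\le2\,\mathbb E|\bar U|/m\le2c_1\,\mathbb E|U|/m.$$

Hence, for some $b$, the mechanism violates at least $e^{-\epsilon(r+1)}m/(2c_1)$ equations in expectation. ∎
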